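# Accurate One-Pass Monitoring of the Principal Score Has Memory Exponent 5/3

Claude

*Autonomous unpublished manuscript*

***ABSTRACT*** — Correlated anomaly detection watches the principal score of $n$ data streams: the top eigenvalue of their absolute Pearson correlation matrix, divided by $n$. A small anomaly set contributes only a small score, so a monitor must resolve low alert levels $\tau$. We determine the memory this takes on worst-case, polynomially bounded integer data, up to factors polynomial in $\log n$ and $1/\varepsilon$. In one pass, about $\tau^{-5/3}$ bits suffice to estimate every score above $\tau$ with relative error $\varepsilon$. For small $\varepsilon$ and $\tau\ge 1/n$, $\Omega(\tau^{-5/3+O(\varepsilon^{1/3})})$ bits are necessary. The bounds match at $\varepsilon=1/\log^3 n$, where estimating an arbitrary score costs $n^{5/3}$ bits up to logarithmic factors. With a second pass, the optimal cost falls to about $1/\tau$. The gap is caused by dividing by standard deviations that are unknown until the window ends.

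## I. INTRODUCTION

Correlated anomaly detection (CAD) looks for streams that appear ordinary one at a time but move together, such as the addresses of a botnet or stocks reacting to one event. The detector studied by Chen et al. [1] forms the matrix of absolute correlations in a time window. It raises an alert when the normalized top eigenvalue, the *principal score* $\rho$, is high. They identify two obstacles on large data.

- *Degeneration.* A set of $k$ strongly correlated streams among $n$ guarantees a score of only about $k/n$. Even when the background correlation is negligible, a fixed alert level such as $0.7$ misses it.
- *Cost.* The correlation matrix has $n^2$ entries, and all of them change as the window moves.

Their remedies rely on assumptions about the anomalies and still use the correlation matrix. This leaves open the question that joins the two obstacles: *what does it cost to monitor the principal score down to a level $\tau$?*

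Call an algorithm an $(\varepsilon,\tau)$-*monitor* if it estimates $\rho$ within $\varepsilon\max\{\rho,\tau\}$ with probability at least $2/3$ on every input. Since $\rho\ge1/n$, the case $\tau=1/n$ asks for pure relative error. Throughout, $\tilde O$ hides factors polynomial in $\log n$ and $1/\varepsilon$.

**Theorem 1.** *Suppose a window of polynomially many rows, with polynomially bounded integer entries, arrives one row at a time. There are absolute constants $c_0,c_1>0$ such that the following hold for $1/n\le\varepsilon,\tau\le c_0$.*

1. *Every one-pass $(\varepsilon,\tau)$-monitor uses $\Omega(\tau^{-5/3+c_1\varepsilon^{1/3}})$ bits. This is $\Omega(\tau^{-5/3})$ when $\varepsilon\le1/\log^3(1/\tau)$.*
2. *There is a one-pass monitor with $\tilde O(\tau^{-5/3})$ bits.*
3. *There is a two-pass monitor with $\tilde O(1/\tau)$ bits. Any constant number of passes requires $\Omega(1/\tau)$ bits.*
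4. *With $O(\varepsilon^{-1}\log n)$ passes, there is a monitor with $\tilde O(1/\tau)$ bits whose running time is $\tilde O$ of the input size.*

Parts 1 and 2 are the *main contribution*. The exponent comes from balancing two costs, most easily seen at $\tau=1/n$. Correlations above a cutoff $\eta$ can be read from sketches of size $\eta^{-2}$ per stream. We show that correlations below $\eta$ need only be sampled at rate about $\eta$. The total $n\eta^{-2}+n^2\eta$ is smallest at $\eta=n^{-1/3}$.

The lower bound shows that no other method does better. It gives each of $\Theta(n)$ streams a secret string of about $n^{2/3}$ bits, and packs $n^{1/3}$ hidden-matching problems into that string. These problems are heavily dependent, yet we prove that their costs nearly add.

Section III proves the lower bound first and then develops the algorithms. Section IV compares the guarantees with earlier ones.

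## II. RELATED WORKS

Eigenvalues of a bounded symmetric matrix can be estimated from a random principal submatrix [2]. Swartworth and Woodruff [3] show that dimension about $\delta^{-2}$ gives additive error $\delta n$. Applied to the principal score, this yields $\tilde O(\min\{\tau^{-4},n^2\})$ bits, the best one-pass bound we know from earlier work. Relative error for a general matrix needs linear sketches of dimension $\Omega(n^2)$ [4]. Results for positive semidefinite matrices do not apply here, since entrywise absolute values destroy that property, contrary to a remark in [1]. For example, four coplanar unit vectors at successive angles of $45^\circ$ give the eigenvalue $1-\sqrt2$.

Cormode and Dark [5] recover large Pearson correlations from per-stream sketches. They observe that covariance sketches do not transfer directly to correlations without a second pass to learn the variances. Theorem 1 proves such a separation for the principal score. The exponent $5/3$ also appears in [5], but there it comes from a query-time tradeoff for a different problem. The memory lower bounds in [6], [7] concern planted structure in independent samples.

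Our lower bound builds on the Fourier analysis of Boolean Hidden Matching [8]. Li and Woodruff [9] used a variant of that problem for spectral quantities, also with an exponent that depends on $\varepsilon$. Obtaining limited independence from sparse parities is a standard idea; see [10]. The new steps are a direct-sum bound under limited independence and its embedding in a correlation matrix.

Our algorithms use inner-product sketches [11], CountSketch [12], precision sampling [13] and Cauchy sketches [14]. Products of independent sketches were used for Schatten norms in [15]. Bordenave, Coste and Nadakuditi [16] showed that asymmetric sampling preserves eigenvalues even when it is too sparse to preserve singular values. Part 4 combines [14] with the noisy power method for non-negative kernel matrices [17].

## III. MODEL AND INFERENCE

### A. Problem Statement

The data matrix $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$ has one column per stream and $M$ rows, one per time step. Let $\mathbf C$ be its Pearson correlation matrix, that is, the Gram matrix of the centered and normalized columns. Put
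$$P_{ij}=|C_{ij}|,\qquad \lambda=\lambda_1(\mathbf P)=\|\mathbf P\|\in[1,n],\qquad \rho=\lambda/n .$$

**Assumption 1.** The entries of $\mathbf X$ are integers of size $n^{O(1)}$, $M\le n^{O(1)}$, and no column is constant.

The algorithm may read the current row freely. Everything else it keeps counts as memory. As usual, real random variables and normalizing factors are rounded to $\mathrm{polylog}(n)$ bits. Nonzero correlations are at least $n^{-O(1)}$, so this rounding is absorbed in $\varepsilon$.

### B. The One-Pass Barrier

Let $a$ be a large integer, and let $m$ be even with $12\le m=O(\log a)$. In this subsection, $o(1)$ refers to $a\to\infty$. Set
$$b=a^2,\qquad N=a^3,\qquad r=\Big\lfloor \frac b8\,(2N)^{-2/m}\Big\rfloor,\qquad \alpha=10^{-8}.$$
Then $a\le r\le b/8$.

For each *group* $l\in[a]$, we will partition $[m]\times[b]$ into sets $E_{l,1},\dots,E_{l,b}$ of size $m$. There are $N$ sets in all. For $\xi\in\{\pm1\}^{m\times b}$, write
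$$y_{l,j}(\xi)=\sum_{i\in E_{l,j}}\xi_i,\qquad z_{l,j}(\xi)=\prod_{i\in E_{l,j}}\xi_i,\qquad \mathbf z_l=(z_{l,j})_{j\in[b]} .$$
For uniform $\xi$, each single vector $\mathbf z_l$ is uniform on $\{\pm1\}^b$.

**Proposition 1.** *Limited Independence.* The partitions can be chosen so that, for uniform $\xi$, any $r$ of the $N$ bits $z_{l,j}$ are independent.

*Proof.* Take independent random permutations $\phi_{l,i}$ of $[b]$, and set $E_{l,j}=\{(i,\phi_{l,i}(j)):i\in[m]\}$. It suffices that no nonempty family of $u\le r$ sets covers every point an even number of times. Then every nonempty product of at most $r$ bits has mean zero.

Fix a family of $u$ sets, and expose its points in layer $i$ one at a time. Each repeats an earlier point with conditional probability at most $u/(b-u)\le2u/b$. An even cover needs at least $u/2$ repeats, which has probability at most $2^u(2u/b)^{u/2}\le(8r/b)^{u/2}$.

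The layers are independent, so the family is an even cover with probability at most $(8r/b)^{um/2}\le(2N)^{-u}$. There are at most $N^u$ families of size $u$, and $\sum_{u=1}^r2^{-u}<1$. ∎

Fix such partitions.

**Definition 1.** *Packed matching game.* Alice holds independent uniform strings $\xi^1,\dots,\xi^N\in\{\pm1\}^{m\times b}$. Independently and uniformly, draw an index $h\in[N]$, a group $l\in[a]$, a set $\mathcal M$ of $\lfloor\alpha b\rfloor$ disjoint pairs in $[b]$, and a sign $\sigma$. Bob receives $h,l,\mathcal M$ and the labels
$$w_{\{j,j'\}}=\sigma\, z_{l,j}(\xi^h)\,z_{l,j'}(\xi^h),\qquad \{j,j'\}\in\mathcal M .$$
Alice sends one message, and Bob guesses $\sigma$.

**Proposition 2.** *Direct Sum under Limited Independence.* If Alice sends at most $Nr/300$ bits, Bob succeeds with probability below $0.53$.

*Proof.* By averaging, we may assume the protocol is deterministic.

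*Step 1: Bob's advantage.* Fix a possible message $\omega$ and the values $h,l$. Let $G_{\mathcal M}(w)\in[-1,1]$ be the odd part of Bob's guess, as a function of the labels. For $\mathbf z\in\{\pm1\}^b$, define
$$F_{\omega,h,l}(\mathbf z)=\mathbb E_{\mathcal M}\,G_{\mathcal M}\big((z_jz_{j'})_{\{j,j'\}\in\mathcal M}\big)\in[-1,1].$$
If $\omega(\xi)$ denotes the message actually sent, then
$$\mathbb E[\sigma\cdot\text{guess}]=\mathbb E_{\xi}\,\mathbb E_{h,l}\,F_{\omega(\xi),h,l}\big(\mathbf z_l(\xi^h)\big).\tag{1}$$

Write $F=F_{\omega,h,l}=\sum_{1\le k\le\alpha b}F^{(k)}$, where $F^{(k)}$ is the Fourier part of degree $2k$. There is no constant term because $G_{\mathcal M}$ is odd. A fixed set $T$ of size $2k$ is a union of pairs of $\mathcal M$ with probability
$$\nu_k=\binom{\lfloor\alpha b\rfloor}{k}\Big/\binom b{2k}\le\Big(\frac{4e\alpha k}{b}\Big)^k .$$
The coefficient $\hat F(T)$ is the expectation of the indicator of this event times the corresponding coefficient of $G_{\mathcal M}$. Cauchy–Schwarz, followed by Parseval for each $G_{\mathcal M}$, gives $\|F^{(k)}\|_2^2\le\nu_k$.

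The hypercontractive inequality [18] states that $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for $f$ of degree $d$ on the cube and $q\ge2$. With $q_k=2\lceil a/k\rceil$, it gives
$$\|F^{(k)}\|_{q_k}\le\Big[\Big(\frac{2a}k+1\Big)\frac{\sqrt{4e\alpha k}}{a}\Big]^k\le\big(3\sqrt{4e\alpha}\big)^k\le1000^{-k}.$$
Define the non-negative variable $W_{l,k}=\big(100^kF^{(k)}_{\omega,h,l}(\mathbf z_l)\big)^{q_k}$. It is a polynomial in $\mathbf z_l$ of degree at most $d_k=2kq_k$. We have $d_k\ge4a$ and
$$\mathbb E\,W_{l,k}\le10^{-kq_k}\le e^{-d_k}.\tag{2}$$

*Step 2: one string rarely helps many groups.* Keep $\omega$ and $h$ fixed, and let $\xi^h$ be uniform. Call a group $l$ *helped* if $|F_{\omega,h,l}(\mathbf z_l(\xi^h))|>1/99$. Call the index $h$ *helped* if at least $a/50$ groups are helped. We claim that
$$\Pr[h\text{ is helped}]\le2e^{-r/4}.\tag{3}$$

For a family $\mathcal W$ of pairs $(l,k)$ with distinct values of $l$, let $d(\mathcal W)=\sum d_k$. Call $\mathcal W$ *admissible* if $d(\mathcal W)\ge r/2$ and either $d(\mathcal W)\le r$ or $\mathcal W$ has one member. Every admissible family satisfies
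$$\mathbb E\prod_{(l,k)\in\mathcal W}W_{l,k}\le e^{-d(\mathcal W)} .$$
For one member, this is (2). Otherwise the product has degree at most $r$. By Proposition 1, its mean is the same as under full independence, so it factorizes.

Since $\sum_{k\ge1}100^{-k}=1/99$, each helped group has some $k$ with $W_{l,k}>1$. Choose one such pair per helped group. If $h$ is helped, their degrees total at least $4a\cdot a/50>r/2$. Either one pair has $d_k\ge r/2$, or adding pairs one at a time reaches a total in $[r/2,r]$. So some admissible product exceeds $1$. By Markov's inequality,
$$\Pr[h\text{ is helped}]\le\sum_{\mathcal W\text{ admissible}}e^{-d(\mathcal W)}\le e^{-r/4}\sum_{\mathcal W}e^{-d(\mathcal W)/2}\le e^{-r/4}(1+be^{-2a})^a .$$
This proves (3).

*Step 3: all messages at once.* For a fixed $\omega$, the events in (3) are independent across $h$. At least $N/50$ indices are helped with probability at most
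$$2^N(2e^{-r/4})^{N/50}\le e^{-Nr/300}.$$
There are at most $2^{Nr/300+1}$ messages. Hence, with probability $1-o(1)$, every message helps fewer than $N/50$ indices, including the message sent. Thus (1) is at most $\frac1{50}+\frac1{50}+\frac1{99}+o(1)<0.06$. ∎

We now turn the game into data. The absolute value of a sum of $m$ signs is correlated with their product, so the entries of $\mathbf P$ carry the parities $z_{l,j}$. Normalization lets Bob silence any stream by giving it one large value.

**Proposition 3.** *The Score Reveals the Sign.* Let $\delta=\alpha/(200m^3)$. Alice, followed by Bob, can write $O(N)$ integer rows on $2N$ streams, with entries of size at most $N^2$, so that the following holds. For a number $t_*\in(0,0.6)$ depending only on $a$ and $m$, with probability $1-o(1)$,
$$\sigma\,(\lambda-1-t_*)\ge\delta/2 .$$

*Proof.* Every row below is followed by its negative. All means are then zero, and correlations are cosines between the columns as described.

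*Construction.* There are $N$ *hub* streams, indexed by $[N]$, and $N$ *leaf* streams $(l,j)$. Alice writes $mb$ rows indexed by $[m]\times[b]$. Each hub's column is its string, and each leaf's column is the indicator of its set $E_{l,j}$.

Bob calls hub $h$ and the $b$ leaves of group $l$ *active*. He calls a pair of $\mathcal M$ *linked* if its label is $+1$. He appends:

- for each linked pair, a row with $1$ on its two leaves;
- for each other active leaf, a row with $1$ on that leaf;
- for each inactive stream, a row with $N^2$ on that stream.

An inactive stream has absolute correlation at most $\sqrt{mb}/N^2$ with any other stream. Deleting these entries changes $\lambda$ by at most $2\sqrt{mb}/N=o(\delta)$.

Put $\beta=1/(m+1)$, $y_j=y_{l,j}(\xi^h)$ and $z_j=z_{l,j}(\xi^h)$. The active block of $\mathbf P$ is $\mathbf I+\mathbf Q$, where
$$\mathbf Q=\begin{pmatrix}0&\mathbf p^\top\\ \mathbf p&\beta\mathbf H\end{pmatrix},\qquad p_j=|y_j|\sqrt{\frac{\beta}{mb}},$$
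and $\mathbf H$ is the adjacency matrix of the linked pairs. For $t>\beta$, the Schur complement shows that $\lambda_1(\mathbf Q)-t$ has the same sign as $\Phi(t)=\mathbf p^\top(t\mathbf I-\beta\mathbf H)^{-1}\mathbf p-t$. Explicitly,
$$\Phi(t)=\sum_{j\text{ unlinked}}\frac{p_j^2}{t}+\sum_{\{j,j'\}\text{ linked}}\frac{t(p_j^2+p_{j'}^2)+2\beta p_jp_{j'}}{t^2-\beta^2}-t .$$

*Expectation.* Condition on $h,l,\mathcal M,\sigma$. The pairs $(y_j,z_j)$ are independent and identically distributed. Let $\mu=\mathbb E|y_j|\le\sqrt m$ and $\gamma=\mathbb E[|y_j|z_j]$. The second difference of $i\mapsto|m-2i|$ is $4$ at the center and $0$ elsewhere. Summing by parts twice gives
$$|\gamma|=2^{-m}\Big|\sum_i(-1)^i\binom mi|m-2i|\Big|=2^{-(m-2)}\binom{m-2}{m/2-1}\ge\frac1{\sqrt{2m}} .$$

A pair of $\mathcal M$ is linked with indicator $(1+\sigma z_jz_{j'})/2$. Therefore, with $\alpha'=|\mathcal M|/b\ge\alpha/2$,
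$$\mathbb E\,\Phi(t)=\Phi_0(t)+\sigma\,\frac{\alpha'\beta^2\gamma^2}{m(t^2-\beta^2)},\qquad \Phi_0(t)=\frac{(1-\alpha')\beta}{t}+\alpha'\beta\,\frac{t+\beta\mu^2/m}{t^2-\beta^2}-t .$$

The function $\Phi_0(t)+t$ is a non-negative combination of $1/t$ and $1/(t\pm\beta)$ with total weight $\beta$. It lies between $\beta/t$ and $\beta/(t-\beta)$. So $\Phi_0$ has a root $t_*\in[\sqrt\beta,2\sqrt\beta]$.

On $[t_*-\delta,t_*+\delta]$, we have $t-\beta\ge0.6\sqrt\beta$ and $t\le2.1\sqrt\beta$. Hence $|\Phi_0'|<4$ there, and the coefficient of $\sigma$ is at least
$$\frac{\alpha'}{8.82\,m^2(m+1)}\ge10\delta .$$
Consequently $\sigma\,\mathbb E\,\Phi(t_*+\sigma\delta)\ge6\delta$.

*Concentration.* On this interval, $\Phi(t)+t$ is a sum of at most $b$ independent terms, one per pair of $\mathcal M$ and one per leaf outside $\mathcal M$. Since $p_j^2\le1/b$, each term lies in $[0,4\sqrt{m+1}/b]$. By Chebyshev's inequality, a deviation of $6\delta$ has probability $O(m^7/b)=o(1)$.

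So $\sigma(\lambda_1(\mathbf Q)-t_*)>\delta$ with probability $1-o(1)$. Restoring the deleted entries completes the proof. ∎

### C. Randomized Walk Counting

All our algorithms estimate the weighted number of walks $\mathbf 1^\top\mathbf P^L\mathbf 1$ and take its $L$th root. They use a fresh sample of streams and of correlations at every step. Set
$$L=\Big\lceil\frac{2\ln n}{\varepsilon}\Big\rceil,\qquad K=1000L,\qquad \pi=\min\Big\{1,\frac{K^2}{\varepsilon\tau n}\Big\},\qquad s=\pi n=\tilde O(1/\tau).$$
For $t=0,\dots,L$, let $S_t$ contain each stream independently with probability $\pi$. Let $\mathbf D_t$ be diagonal, equal to $1/\pi$ on $S_t$ and $0$ elsewhere. By the Chernoff bound, all $|S_t|\le2s$ with probability $1-o(1)$. The algorithms abort otherwise.

**Definition 2.** A random non-negative matrix $\mathbf B$ is a *$\theta$-estimate* if its entries are uncorrelated, $\mathbb E B_{ij}=P_{ij}$, and $\operatorname{Var}B_{ij}\le\theta P_{ij}$. It need not be symmetric.

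Given $\theta$-estimates $\mathbf B_1,\dots,\mathbf B_L$, independent of each other and of the sets $S_t$, define
$$Z=\mathbf 1^\top\mathbf D_0\mathbf B_1\mathbf D_1\cdots\mathbf B_L\mathbf D_L\mathbf 1 .$$
Only the block $S_{t-1}\times S_t$ of $\mathbf B_t$ is used.

**Proposition 4.** *Concentration of the Walk Count.*

(a) $Z^{1/L}\le e^{\varepsilon}\lambda$ with probability at least $1-1/n$.

(b) If $\lambda\ge\varepsilon\tau n$ and $\theta\le\pi\lambda/K$, then $Z^{1/L}\ge e^{-\varepsilon}\lambda$ with probability at least $0.98$.

*Proof.* We have $\mathbb EZ=\mathbf 1^\top\mathbf P^L\mathbf 1\le n\lambda^L$, so Markov's inequality gives (a).

For (b), let $\mathbf v\ge0$ be a unit top eigenvector of $\mathbf P$. Replace both vectors $\mathbf 1$ by $\mathbf v$ to obtain $Z'\le Z$, with $\mathbb EZ'=\lambda^L$. We bound its second moment.

Although $\mathbf P$ may be indefinite, its rows have the same lengths as those of $\mathbf C$. Hence
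$$(\mathbf P^2)_{ii}=(\mathbf C^2)_{ii}\le\|\mathbf C\|\,C_{ii}\le\lambda,\qquad v_i^2=\frac{(\mathbf P\mathbf v)_i^2}{\lambda^2}\le\frac1\lambda.\tag{4}$$

Let $\Delta$ be the projection onto the span of the vectors $\mathbf e_i\otimes\mathbf e_i$, and let $\circ$ denote the entrywise product. Schur's inequality states that $\|\mathbf A\circ\mathbf A\|\le\|\mathbf A\|\max_iA_{ii}$ for positive semidefinite $\mathbf A$. Using it with (4), and using $0\le P_{ij}\le1$, we get
$$\|(\mathbf P\otimes\mathbf P)\Delta\|^2=\|\mathbf P^2\circ\mathbf P^2\|\le\lambda^3,\qquad \|\Delta(\mathbf P\otimes\mathbf P)\Delta\|=\|\mathbf P\circ\mathbf P\|\le\lambda.\tag{5}$$

Next, $\mathbb E[\mathbf D_t\otimes\mathbf D_t]=\Gamma^2$, where $\Gamma=\mathbf I+(\pi^{-1/2}-1)\Delta$. The hypothesis on $\lambda$ gives
$$(\pi^{-1/2}-1)^2\le1/\pi-1\le\lambda/K^2 .$$

Also, $\mathbf T_t:=\mathbb E[\mathbf B_t\otimes\mathbf B_t]=\mathbf P\otimes\mathbf P+\mathbf V_t$. Here $\mathbf V_t=\Delta\mathbf V_t\Delta$ acts as the matrix of entrywise variances, so $\|\mathbf V_t\|\le\theta\lambda$. By (5),
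$$\|\Gamma\mathbf T_t\Gamma\|\le\lambda^2+\frac{2\lambda^2}K+\frac{\lambda^2}{K^2}+\frac{\theta\lambda}\pi\le\lambda^2\Big(1+\frac4K\Big).$$
By (4), $\|\Gamma(\mathbf v\otimes\mathbf v)\|^2=1+(1/\pi-1)\sum_iv_i^4\le1+K^{-2}$. Independence now gives
$$\mathbb EZ'^2=(\mathbf v\otimes\mathbf v)^\top\Gamma^2\mathbf T_1\Gamma^2\cdots\mathbf T_L\Gamma^2(\mathbf v\otimes\mathbf v)\le(1+K^{-2})e^{4L/K}\lambda^{2L}\le1.005\,\lambda^{2L}.$$
Chebyshev's inequality yields $Z'\ge\lambda^L/2$ with probability at least $0.98$. Finally, $2^{-1/L}\ge e^{-\varepsilon}$. ∎

We will use two observations. First, all terms of $Z$ are non-negative. Changing every entry of every $\mathbf B_t$ by a factor $e^{\pm O(\varepsilon)}$ therefore changes $Z^{1/L}$ by at most that factor. Second, if $\lambda<\varepsilon\tau n$, any estimate in $[0,2\lambda]$ is accurate enough, so only (a) is needed. The algorithms below estimate $\lambda$ with error $O(\varepsilon)\max\{\lambda,\tau n\}$. Rescaling $\varepsilon$ and dividing by $n$ gives a monitor.

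### D. Streaming PS

**Proposition 5.** *One Pass.* There is a one-pass monitor with $\tilde O(\tau^{-5/3})$ bits.

*Proof.* Put $\eta=s^{-1/3}$ and $q=\min\{1,2K\eta\}$. Besides the number of rows, maintain three kinds of counters.

1. For each sampled stream, keep its sum and its sum of squares.
2. For $O((\varepsilon\eta)^{-2}\log n)$ independent sign vectors $\mathbf g$, each 4-wise independent over time steps, keep $\langle\mathbf g,\mathbf 1\rangle$ and $\langle\mathbf g,\mathbf x_i\rangle$ for each sampled stream.
3. For each $t$, mark each pair in $S_{t-1}\times S_t$ independently with probability $q$. Keep $\langle\mathbf x_i,\mathbf x_j\rangle$ for each marked pair.

Abort if more than $100Lqs^2$ pairs are marked, which has probability at most $0.01$. The memory is $\tilde O(s\eta^{-2}+qs^2)=\tilde O(s^{5/3})$.

After the pass, the correlations of marked pairs are known exactly. By linearity, we can also center and normalize the sketches in item 2. For unit vectors $\mathbf u,\mathbf u'$, the product $\langle\mathbf g,\mathbf u\rangle\langle\mathbf g,\mathbf u'\rangle$ has mean $\langle\mathbf u,\mathbf u'\rangle$ and variance at most $2$ [11]. A median of means therefore gives $|\hat C_{ij}-C_{ij}|\le\varepsilon\eta$ for all pairs, with probability $1-1/n$.

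For the analysis, regard the estimates and the marks as defined for all $n^2$ pairs, independently of the sets $S_t$. Condition on sign vectors for which all estimates are accurate.

Call a pair *heavy* if $|\hat C_{ij}|\ge\eta$, and *light* otherwise. Define
$$(\mathbf B_t)_{ij}=\begin{cases}P_{ij}&\text{if the pair is heavy,}\\ P_{ij}/q&\text{if it is light and marked at step }t,\\ 0&\text{otherwise.}\end{cases}$$
A light pair has $P_{ij}\le2\eta$, so its variance is $P_{ij}^2(1/q-1)\le P_{ij}/K$. Thus the $\mathbf B_t$ are independent $(1/K)$-estimates. If $\lambda\ge\varepsilon\tau n$, then $\pi\lambda\ge1$, so Proposition 4(b) applies.

The algorithm uses $|\hat C_{ij}|=e^{\pm2\varepsilon}P_{ij}$ in place of each heavy entry and returns the resulting $Z^{1/L}$. Multiplying from right to left, with entries generated when needed, takes $\tilde O(s)$ further bits. ∎

**Proposition 6.** *Two Passes.* There is a two-pass monitor with $\tilde O(1/\tau)$ bits.

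*Proof.* The first pass computes the means and variances of the sampled streams. In the second pass, each $C_{ij}$ is a sum of contributions that can be computed row by row.

*Sketch.* Independently for each $t$, draw independent uniform numbers $\zeta_i,\zeta'_j\in[0,1)$, and set $u_{ij}=(\zeta_i+\zeta'_j)\bmod1$. The $u_{ij}$ are uniform and pairwise independent. Only the numbers for sampled streams are stored.

Apply CountSketch to the vector $Y_{ij}=C_{ij}/u_{ij}$, indexed by $S_{t-1}\times S_t$. With $O(w\log n)$ counters, it estimates all coordinates within $\|Y_{-w}\|_2/\sqrt w$ with probability $1-n^{-3}$, where $Y_{-w}$ omits the $w$ largest magnitudes [12]. Take $w=\lceil3200LKs/\varepsilon^2\rceil$.

Write $\theta_\Lambda=\pi\Lambda/(16K)$ for any $\Lambda>0$. Integration gives $\mathbb E\min\{Y_{ij}^2,\theta_\lambda^2\}\le2\theta_\lambda P_{ij}$. Summed over all $L$ sampled blocks, the expectation is at most
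$$2L\theta_\lambda\pi^2n\lambda=32LKs\,\theta_\lambda^2 .$$
With probability at least $0.99$, the sum is at most $\varepsilon^2w\theta_\lambda^2$. In that case at most $w$ coordinates exceed $\theta_\lambda$ in magnitude, and the CountSketch guarantee becomes $|\hat Y_{ij}-Y_{ij}|\le\varepsilon\theta_\lambda$.

*Decoding.* Define $\psi_\theta(p,u)=\max\{p,\theta\}\,\mathbf 1[p\ge\theta u]$. It is non-decreasing in $p$. Over uniform $u$, it has mean $p$ and variance at most $\theta p$. So the entries $\psi_\theta(P_{ij},u_{ij})$ form a $\theta$-estimate.

Let $\hat P_{ij}=u_{ij}|\hat Y_{ij}|$. For $\theta\ge\theta_\lambda$, we have $|\hat P_{ij}-P_{ij}|\le\varepsilon\theta u_{ij}$. Whenever one of $P_{ij},\hat P_{ij}$ is at least $\theta u_{ij}$, the other is at least $1-\varepsilon$ times it. Since $\psi_\theta(cp,u)=c\,\psi_{\theta/c}(p,u)$, it follows that
$$(1-\varepsilon)\,\psi_{\theta/(1-\varepsilon)}(P_{ij},u_{ij})\le\psi_\theta(\hat P_{ij},u_{ij})\le\frac{\psi_{(1-\varepsilon)\theta}(P_{ij},u_{ij})}{1-\varepsilon}.\tag{6}$$

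For each guess $\Lambda=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, compute $\hat\lambda_\Lambda=Z^{1/L}$ using the entries $\psi_{\theta_\Lambda}(\hat P_{ij},u_{ij})$. Select the largest guess with $\hat\lambda_\Lambda\ge\Lambda/4$, and return $\min\{\hat\lambda_\Lambda,\Lambda\}$. Return $0$ if there is none.

*Correctness.* By (6) and Proposition 4(a), all guesses $\Lambda\ge\lambda$ satisfy $\hat\lambda_\Lambda\le e^{3\varepsilon}\lambda\le2\lambda$, except with probability $o(1)$. So the selected guess is at most $8\lambda$, and the output is at most $e^{3\varepsilon}\lambda$.

Suppose $\lambda\ge\varepsilon\tau n$. At most four guesses lie in $[\lambda,8\lambda]$, and each has $\theta_\Lambda/(1-\varepsilon)\le\pi\lambda/K$. By (6) and Proposition 4(b), all of them satisfy $\hat\lambda_\Lambda\ge e^{-3\varepsilon}\lambda$, except with probability at most $0.08$. The guess in $[\lambda,2\lambda)$ then qualifies. Hence the selected guess lies in $[\lambda,8\lambda]$, and the output is accurate. ∎

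The first pass is needed only for normalization. If the lengths of the centered columns are supplied in advance, one pass suffices, because the contribution of the means can be subtracted from the linear sketch afterwards.

**Proposition 7.** *Near-Linear Time.* There is a monitor with $L+1$ passes, $\tilde O(1/\tau)$ bits and total time $\tilde O(\mathrm{nnz}(\mathbf X)+M+n)$, where $\mathrm{nnz}$ counts nonzero entries.

*Proof.* Use the first pass for means and variances, and take $\mathbf B_t=\mathbf P$. To compute $Z$, we need at each step the coordinates in $S_{t-1}$ of $\mathbf P\mathbf g$, for a non-negative vector $\mathbf g$ supported on $S_t$.

Let $\mathbf c$ have independent standard Cauchy entries. Coordinate $i$ of $\mathbf C(\mathbf g\circ\mathbf c)$ is Cauchy with scale $\sum_j|C_{ij}|g_j=(\mathbf P\mathbf g)_i$. The median absolute value of $O(\varepsilon^{-2}\log n)$ fresh copies estimates all these scales within $e^{\pm\varepsilon}$, with probability $1-n^{-3}$ [14].

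The matrix $\mathbf C$ is $\mathbf X^\top\mathbf X$ with a rank-one correction and a diagonal scaling. So one pass computes the required coordinates of all copies within the stated time and memory. The $L$ steps distort $Z^{1/L}$ by at most $e^{\pm\varepsilon}$, and Proposition 4 applies with $\theta=0$. ∎

### E. Put Together

*Proof of Theorem 1.* Propositions 5–7 give the upper bounds.

For the lower bounds, take any instance on at most $1/(2\tau)$ streams, and copy each stream $g=\lceil\tau n\rceil\le2\tau n$ times. Pad to $n$ streams, giving each new stream its own two rows with entries $1$ and $-1$. This multiplies $\lambda$ by $g$. Then $\rho\ge\tau$, so a monitor estimates the original $\lambda$ with relative error $\varepsilon$.

For part 1, take $a=\lfloor(4\tau)^{-1/3}\rfloor$. Let $m$ be the largest even integer with
$$m\le\min\Big\{\Big(\frac{\alpha}{1000\,\varepsilon}\Big)^{1/3},\ \log_2\frac1\tau\Big\}.$$
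For small $c_0$, the requirements on $a$ and $m$ hold, and $\varepsilon\le\delta/5$. Alice runs the monitor on her rows from Proposition 3, copied as above, and sends its memory. Bob finishes the run and compares the estimate of the original $\lambda$ with $1+t_*$.

Since $1+t_*+\delta/2<2$, a relative error of $\delta/5$ cannot close the gap $\delta/2$. Bob therefore finds $\sigma$ with probability at least $2/3-o(1)$. By Proposition 2, the memory exceeds
$$Nr/300=\Omega(\tau^{-5/3+2/m})=\Omega(\tau^{-5/3+c_1\varepsilon^{1/3}}).$$

For the lower bound in part 3, use set disjointness on $N'=\lfloor1/(4\tau)\rfloor$ elements. Its randomized communication complexity is $\Omega(N')$ [19]. Give each element two streams and three rows supported on them, each row followed by its negative. One row is $(1,1)$. Each player also writes $(1,1)$ if holding the element, and $(1,-1)$ otherwise.

The two streams have absolute correlation $1$ for a common element and $1/3$ otherwise. So $\lambda=2$ if the sets intersect and $\lambda=4/3$ if they do not. A monitor with $\varepsilon<1/5$ separates these cases. Simulating a constant number of passes costs a constant multiple of its memory in communication. ∎

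Every counter in Proposition 5 is a sum over rows, with random signs indexed by time stamp. The one-pass summary therefore also serves a sliding window. An expired row can be subtracted if it is presented again. Otherwise, one can keep a summary per sliding step and add the current ones, which multiplies the memory by the number of steps in a window.

## IV. EVALUATION

The evaluation is theoretical; we report no experiments. Table 1 compares worst-case memory, omitting factors polynomial in $\log n$ and $1/\varepsilon$.

*Table 1. Memory for Monitoring the Principal Score*

| Method | Passes | Level $\tau$ | Relative error ($\tau=1/n$) |
|---|---|---|---|
| Full correlation matrix, as in [1] | 1 | $n^2$ | $n^2$ |
| Submatrix sampling [3] | 1 | $\min\{\tau^{-4},n^2\}$ | $n^2$ |
| **Proposition 5** | 1 | $\tau^{-5/3}$ | $n^{5/3}$ |
| **Lower bound**, $\varepsilon\le1/\log^3n$ | 1 | $\tau^{-5/3}$ | $n^{5/3}$ |
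| **Proposition 6**, with matching lower bound | 2 | $\tau^{-1}$ | $n$ |

An anomaly set of size $k$ and average absolute correlation $\tilde\mu$ forces $\rho\ge\tilde\mu k/n$. For constant $\tilde\mu$, accurately monitoring that level costs about $(n/k)^{5/3}$ bits in one pass and $n/k$ bits in two.

The results have two limits. They concern the principal score, and a detector based on another statistic may be cheaper under a specific anomaly model. Also, a low alert level is useful only when the background score lies below it.

## V. CONCLUSION & FUTURE WORK

We determined the memory needed to monitor the principal score at inverse-polylogarithmic accuracy, up to logarithmic factors. Its exponent in $1/\tau$ is $5/3$ for one pass and $1$ for two passes. The entire gap comes from not knowing the variances in advance.

Two questions remain. For fixed $\varepsilon$, the one-pass exponent lies between $5/3-O(\varepsilon^{1/3})$ and $5/3$, and we do not know whether it depends on $\varepsilon$. We also do not know whether a one-pass monitor can have optimal memory and near-linear running time together.

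## REFERENCES

[1] Z. Chen, X. Yu, Y. Ling, B. Song, W. Quan, X. Hu, E. Yan. Correlated anomaly detection from large streaming data. arXiv:1812.09387, 2018.

[2] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, A. Ray. Sublinear time eigenvalue approximation via random sampling. *Algorithmica*, 2024.

[3] W. Swartworth, D. Woodruff. Tight sampling bounds for eigenvalue approximation. arXiv:2411.03227, 2024.

[4] Y. Li, D. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *APPROX/RANDOM*, 2016.

[5] G. Cormode, J. Dark. Fast sketch-based recovery of correlation outliers. arXiv:1710.01985, 2017.

[6] Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

[7] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

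[8] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

[9] Y. Li, D. Woodruff. On approximating functions of the singular values in a stream. *STOC*, 2016.

[10] E. Mossel, A. Shpilka, L. Trevisan. On ε-biased generators in NC⁰. *FOCS*, 2003.

[11] N. Alon, P. Gibbons, Y. Matias, M. Szegedy. Tracking join and self-join sizes in limited storage. *PODS*, 1999.

[12] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[13] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[14] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.

[15] V. Braverman, S. Chestnut, R. Krauthgamer, Y. Li, D. Woodruff, L. Yang. Matrix norms in data streams: faster, multi-pass and row-order. *ICML*, 2018.

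[16] C. Bordenave, S. Coste, R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. *Found. Comput. Math.*, 2023.

[17] A. Backurs, P. Indyk, C. Musco, T. Wagner. Faster kernel matrix algebra via density estimation. *ICML*, 2021.

[18] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 9. Cambridge University Press, 2014.

[19] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
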